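# The Limits of Efficient Throughput Maximization for Moldable Tasks in the Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Loiseau consider $n$ moldable tasks on $m$ processors, where every task has linear speedup up to at least $\delta$ processors and can use at most $k$. Their algorithm reads execution times from an oracle and runs in time polynomial in $n$ and $\log m$. It approximates the maximum value finished by a deadline with a ratio that tends to $1-k/m$ as $\delta$ grows. We show how far this can be improved in the same model. For every fixed integer $q\ge1$, any constant ratio above $\frac{q+2}{q+3}$ on instances with $m\ge qk$ requires $\Omega(\sqrt m)$ oracle calls, even with randomization and unit values. In particular, four identical tasks rule out every ratio above $3/4$, although makespan minimization has an approximation scheme. For unit values and $\delta\ge4q+8$, we attain $\frac{q+2}{q+3}$ exactly. For arbitrary values and any $k\le m$, we attain $3/4-\epsilon$ when $\delta\ge\lceil4/\epsilon\rceil^2$.

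## 1. Introduction

A parallel task is moldable if the scheduler chooses its number of processors and this number then stays fixed. On a large machine, the scheduler cannot afford to examine every choice. Several algorithms therefore look up only a few execution times per task and use monotonicity to bound the others. For the makespan, this costs an arbitrarily small error. We show that with a hard deadline it can cost a quarter of the achievable value.

### 1.1. General Problem Description

There are $n$ independent tasks $T_1,\dots,T_n$, $m$ identical processors and a deadline $\tau$. Task $T_j$ has a value $v_j>0$. On $p$ processors, it has an execution time $t_{j,p}>0$ and a workload $D_{j,p}=p\,t_{j,p}$.

A schedule selects some of the tasks. It gives each a set of processors, not necessarily adjacent, and a half-open interval of the corresponding length inside $[0,\tau)$. No processor executes two tasks at once. The *throughput* is the total value of the selected tasks, and a $\rho$-approximation always obtains at least $\rho$ times the optimal throughput. We write $v(\mathcal J)$ for the total value of a set $\mathcal J$.

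Let $\gamma(j,d)$ be the least permitted $p$ with $t_{j,p}\le d$, and let $w(j,d)=D_{j,\gamma(j,d)}$. Both are $+\infty$ if there is no such $p$. Tasks with $\gamma(j,\tau)=+\infty$ are discarded at the outset.

As in Jansen and Land (2018) and Wu and Loiseau (2023), one call to an oracle returns one number $t_{j,p}$. All other parameters are given explicitly. An algorithm is *efficient* if its running time is polynomial in $n$, $\log m$ and the encoding length of the numbers it reads.

### 1.2. The Speedup Model, and Motivation

**Definition 1** (Wu and Loiseau, 2023). Let $1\le\delta_j\le k_j\le m$ be integers. Task $T_j$ is $(\delta_j,k_j)$-monotonic if

1. $t_{j,p}=t_{j,1}/p$ for $p\le\delta_j$;
2. on $[\delta_j,k_j]$, its execution time strictly decreases and its workload strictly increases;
3. it may not be given more than $k_j$ processors.

All tasks in this paper satisfy Definition 1. We set $\delta=\min_j\delta_j$ and $k=\max_jk_j$.

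For $\delta\ge5$, Wu and Loiseau give an $\mathcal O(n^2\log m)$-time algorithm for throughput maximization with ratio
$$
\theta(\delta)=\frac{u+1}{u+2}\Bigl(1-\frac km\Bigr),\qquad u=\lceil\sqrt\delta\rceil-1 .
$$
The first factor tends to 1 as $\delta$ grows. The second does not, and it is zero as soon as one task may use the whole machine.

One might expect the second factor to be removable. It is the usual loss of a greedy knapsack algorithm, and the usual remedy is to enumerate a constant number of the most valuable tasks. Moreover, the makespan can be efficiently approximated within $1+\epsilon$ (Jansen and Land, 2018). We show that the remedy fails here, because even four tasks cannot be tested efficiently against a deadline.

### 1.3. Hardness and Algorithmic Results

Fix an integer $q\ge1$ and consider the instances with $m\ge qk$. For $q=1$, this is no restriction.

*The main result* is that an algorithm with ratio $\frac{q+2}{q+3}+\epsilon$ must make at least $\epsilon\sqrt m-4$ oracle calls, for infinitely many $m$ (Proposition 5). This holds for randomized algorithms and needs no complexity assumption. The hard instances have only $q+3$ tasks, all of value 1, and satisfy $\delta\ge k/2$. If the execution times are given by a short formula instead of an oracle, exceeding $\frac{q+2}{q+3}$ is NP-hard (Proposition 6).

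*Two algorithms* show that the constant is the right one in the following cases.

- For unit values, the ratio $\frac{q+2}{q+3}$ is achieved efficiently if $\delta\ge4q+8$ or $m\ge(2q+5)n$ (Proposition 10).
- For arbitrary values and $q=1$, the ratio $\frac34-\frac4\lambda$ is achieved efficiently if $\delta\ge\lambda^2$, for any fixed integer $\lambda\ge4$ (Proposition 12).

**Table 1.** Ratios of efficient algorithms in the limit of large $\delta$.

| Instances | Wu and Loiseau | Achieved here | Cannot be exceeded |
|---|---|---|---|
| Any $k\le m$, arbitrary values | $0$ | $3/4$ | $3/4$ |
| $m\ge qk$, unit values | $1-\frac1q$ | $1-\frac1{q+3}$ | $1-\frac1{q+3}$ |
| $m\ge qk$ with $q\ge2$, arbitrary values | $1-\frac1q$ | $3/4$ | $1-\frac1{q+3}$ |

Thus the loss $1/q$ in their guarantee is optimal up to $\mathcal O(1/q^2)$. The lower bound is asymptotic in $k$. It does not apply when $k$ is bounded, or when all execution times are listed in the input.

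Section 2 reviews related work and Section 3 outlines the ideas. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 concludes.

## 2. Related Work

### 2.1. Makespan Minimization

A task is monotonic if its execution time is non-increasing and its workload non-decreasing in $p$. For such tasks, Mounié et al. (2007) give a $(\frac32+\epsilon)$-approximation. Jansen and Land (2018) obtain this ratio in time linear in $n$ and polynomial in $\log m$, and Grage et al. (2023) speed it up. In time $\mathcal O(nm\log\frac1\epsilon)$, Jansen and Ohnesorge (2026) reach about $1.4593+\epsilon$, which Edler et al. (2026) lower to about $1.4353+\epsilon$.

Jansen and Land also give an approximation scheme for $m\ge8n/\epsilon$. Combined with that of Jansen and Thöle (2010), it yields a polynomial time approximation scheme in the oracle model. They further prove that deciding whether all tasks meet a deadline is strongly NP-hard. That reduction uses an unbounded number of tasks, so it excludes no constant ratio below 1 for the throughput.

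### 2.2. Throughput Maximization

For rigid tasks on adjacent processors, the problem is two-dimensional knapsack. Jansen and Zhang (2007) obtain the ratio $\frac12-\epsilon$, and Gálvez et al. (2017) obtain $\frac9{17}-\epsilon$. For malleable tasks with individual deadlines, the ratio of Jain et al. (2015) also contains the factor $1-k/m$. For moldable tasks in the oracle model, we know of no guarantee beyond that of Wu and Loiseau (2023), and of no earlier constant-factor lower bound.

The closest lower bounds come from multi-unit auctions. Nisan and Segal (2006) show that optimally dividing $m$ units between two bidders takes $\Omega(m)$ communication. Dobzinski and Nisan (2010) deduce a constant-factor bound for the restricted class of maximal-in-range algorithms. We use the same idea of hiding one good split among many that look alike. In our setting, two or three tasks can be handled by binary search, and monotonicity leaves little room to hide anything, so a different construction is needed.

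Our algorithms use several standard tools. These are the description of schedules by partial orders (Bartusch et al., 1988), threshold graphs (Chvátal and Hammer, 1977), and the rounding of basic solutions with partial enumeration (Frieze and Clarke, 1984; Lenstra et al., 1990). Running several tasks in sequence within their linear range is also the idea behind the algorithm of Wu and Loiseau.

## 3. Overview of the Approaches

Two scheduled tasks *overlap* if their time intervals intersect. Tasks that overlap pairwise all run at a common instant. We also use the following standard consequence of monotonicity.

**Property 3.1.** Every execution of $T_j$ of length at most $d$ has a workload of at least $w(j,d)$. If $\gamma(j,d)$ is finite, then $w(j,d)>(\gamma(j,d)-1)\,d$.

The second statement is trivial for $\gamma(j,d)=1$. Otherwise, $T_j$ takes longer than $d$ on $\gamma(j,d)-1$ processors, where its workload is at most $w(j,d)$.

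Property 3.1 is the obstacle to a lower bound. Running all tasks side by side wastes less than one processor per task. So four tasks can be hard to schedule only if their minimum workloads fill all but four processors, however large $m$ is.

We arrange four identical tasks as a pinwheel on $2M$ processors. Two of them use $M+s$ processors and two use $M-s$, which leaves a hole in the middle. The area of the hole is of order $\tau s^2/M$, so about $\sqrt M$ values of $s$ are compatible with the small permitted waste. We choose the execution times so that all these pinwheels miss the deadline by the same small amount. We then shorten a single execution time by that amount, and an algorithm has to find out which one.

The algorithms rest on two complementary facts. First, among three tasks, one overlaps both others or neither, and its number of processors can be chosen greedily. Second, when $\delta$ is large, tasks can be packed by workload alone once a small fraction of the area has been freed, and this costs little more than one task. The difficult case arises when one or two tasks are too valuable to drop and nearly fill the machine. We show that only constantly many numbers of processors need to be tried for them.

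## 4. The Hard Instances

### 4.1. Construction

Let $R\ge2$ be an integer and let $M$ be the least odd integer with $M\ge3R^2$. Set
$$
\delta=M-R,\qquad k=M+R,\qquad K=2k+1,\qquad \tau=2(K-M)-\frac1k .
$$
For $S\subseteq\{1,\dots,R\}$, the instance $I(S)$ has $m=2M+(q-1)k$ processors and $q+3$ tasks of value 1.

Four of them are identical *core tasks*, with $\delta_j=\delta$, $k_j=k$ and execution times
$$
t_p=\begin{cases}
\delta(K-\delta)/p & \text{if } p\le\delta,\\
K-p & \text{if } \delta<p\le k \text{ and } p-M\notin S,\\
K-p-1/k & \text{if } p-M\in S .
\end{cases}\tag{1}
$$
The other $q-1$ tasks are *blockers*, with $\delta_j=k_j=k$ and $t_{j,p}=k\tau/p$. A selected blocker occupies $k$ processors during all of $[0,\tau)$. Since $3R^2\le M\le3R^2+1$ and $R\ge2$, we have
$$
M>4R,\qquad \delta\ge k/2,\qquad k\le4R^2,\qquad qk<m<(q+1)k. \tag{2}
$$

**Lemma 2.** *For every $S$, the core tasks are $(\delta,k)$-monotonic.*

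*Proof.* The speedup is linear up to $\delta$, and $t_\delta=K-\delta$. For $\delta\le p<k$, we have $t_p-t_{p+1}\ge1-1/k>0$ and
$$
(p+1)t_{p+1}-p\,t_p\ \ge\ K-2p-1-\frac{p+1}{k}\ \ge\ 2-1>0 .\qquad\square
$$

#### 4.1.1. Example

Take $q=1$ and $R=2$. Then $M=13$, $m=26$ and $\tau=36-\frac1{15}$. For $S=\emptyset$, the execution times on $11,\dots,15$ processors are $20,19,18,17,16$, and the workloads are $220,228,234,238,240$.

Since $220/6>\tau$, each task needs at least 7 processors, so the four do not fit side by side. The splits $13+13$, $12+14$ and $11+15$ all lead to a total time of 36. For $S=\{2\}$, the time on 15 processors drops by $\frac1{15}$, and the last split meets the deadline.

### 4.2. Analysis

**Lemma 3.** *If $S=\emptyset$, the four core tasks cannot all be finished by time $\tau$ on $2M$ processors.*

*Proof.* Suppose that they can, with $p_1,\dots,p_4$ processors. We first establish three facts.

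(a) *Every $p_j$ is at least $(M+1)/2$.* Expanding gives
$$
\delta(K-\delta)-(M-1)(K-M)=M-3R^2+R+1>0 .
$$
As $(M-1)/2\le\delta$, it follows that $t_{(M-1)/2}=2\delta(K-\delta)/(M-1)>2(K-M)>\tau$.

(b) *Distinct tasks $T_i$ and $T_j$ overlap if and only if $p_i+p_j\le2M$.* Overlapping tasks clearly satisfy the inequality. For the converse, note that $t_p\ge K-p$ for all $p\le k$, because $p(K-p)$ increases on $[1,\delta]$. If the two tasks do not overlap, then
$$
2K-p_i-p_j\le t_{p_i}+t_{p_j}\le\tau<2K-2M,
$$
so $p_i+p_j>2M$.

(c) *Among any three tasks, two overlap.* Indeed, $3t_k=3(M+R+1)>2(M+2R+1)>\tau$.

Let $T_1$ be a task with the most processors. By (a), the four tasks do not all overlap pairwise. Hence $p_1>M$ by (b).

Suppose that two tasks overlap $T_1$. Each has fewer than $M$ processors, so they overlap each other by (b). By (a), these three tasks use more than $M+(M+1)$ processors at one instant, which is impossible.

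So two tasks, say $T_2$ and $T_3$, do not overlap $T_1$. By (b), both have more than $2M-k=M-R$ processors, and by (c) they overlap each other. Task $T_4$ also overlaps both of them:

- If $T_4$ does not overlap $T_1$, this follows from (c).
- If $T_4$ overlaps $T_1$, it follows from (b), since $p_4+p_i\le p_4+p_1\le2M$ for $i=2,3$.

Thus $T_2,T_3,T_4$ run at a common instant. They use more than $2(M-R)+M/2>2M$ processors by (a) and (2), a contradiction. $\square$

**Proposition 4.** *If $S\ne\emptyset$, all $q+3$ tasks of $I(S)$ can be finished. Every schedule that finishes all tasks of $I(S)$ gives some core task $M+s$ processors with $s\in S$.*

*Proof.* Let $s\in S$, $a=t_{M+s}$ and $b=t_{M-s}$. By (1), $a<b$ and $a+b=\tau$. Run the blockers on the last $(q-1)k$ processors, and run the core tasks as follows.

| Task | Processors | Time |
|---|---|---|
| $T_1$ | $1,\dots,M+s$ | $[0,a)$ |
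| $T_2$ | $M+s+1,\dots,2M$ | $[0,b)$ |
| $T_3$ | $1,\dots,M-s$ | $[a,\tau)$ |
| $T_4$ | $M-s+1,\dots,2M$ | $[b,\tau)$ |

The pairs that share processors are $(T_1,T_3)$, $(T_1,T_4)$ and $(T_2,T_4)$, and none of them overlaps.

Conversely, if all tasks are finished, the blockers leave $2M$ processors for the core tasks. If no core task had $M+s$ processors with $s\in S$, their execution times would be those for $S=\emptyset$. This contradicts Lemma 3. $\square$

### 4.3. The Lower Bounds

**Proposition 5.** *Let $q\ge1$, $R\ge2$ and $\epsilon>0$. Suppose that, on every instance $I(S)$ with $|S|\le1$, a randomized algorithm makes at most $Q$ oracle calls and outputs a schedule whose expected throughput is at least $\frac{q+2}{q+3}+\epsilon$ times the optimum. Then $Q\ge\epsilon\sqrt m-4$.*

*Proof.* Fix the random choices and run the algorithm on $I(\emptyset)$. Call $s\in\{1,\dots,R\}$ *exposed* if the algorithm asks for the time of a core task on $M+s$ processors, or if its output gives a core task $M+s$ processors. At most $Q+4$ values are exposed.

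The instances $I(\{s\})$ and $I(\emptyset)$ differ only in $t_{M+s}$. If $s$ is not exposed, the algorithm therefore selects the same tasks and numbers of processors on both. By Proposition 4, it finishes at most $q+2$ tasks of $I(\{s\})$.

Averaging over $s$ and the random choices, there is an $s$ for which the expected throughput on $I(\{s\})$ is at most $q+2+(Q+4)/R$. The optimum is $q+3$. Using (2) and $(q+3)^2\ge4(q+1)$, we get
$$
Q+4\ \ge\ \epsilon(q+3)R\ \ge\ \epsilon\,\frac{q+3}{2}\sqrt{\frac{m}{q+1}}\ \ge\ \epsilon\sqrt m .\qquad\square
$$

All numbers in $I(S)$ have $\mathcal O(\log m)$ bits, and $n=q+3$. So no efficient algorithm has a constant ratio above $\frac{q+2}{q+3}$. The difficulty remains when the algorithm can see how the execution times are computed.

**Proposition 6.** *Fix $q\ge1$. For positive integers $a_1,a_2,a_3$ given in binary, let $R=\max\{2,a_3\}$ and*
$$
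S=\{s:\ 1\le s<a_3,\ s^2\equiv a_1\ (\mathrm{mod}\ a_2)\}.
$$
*Unless $\mathrm P=\mathrm{NP}$, no algorithm that runs in time polynomial in the length of $(a_1,a_2,a_3)$ has a ratio above $\frac{q+2}{q+3}$ on the instances $I(S)$.*

*Proof.* Deciding whether this set $S$ is nonempty is NP-complete (Manders and Adleman, 1978). By Proposition 4, such an algorithm finishes all tasks exactly when $S\ne\emptyset$. $\square$

Each execution time in Proposition 6 can be evaluated in polynomial time from (1).

## 5. Matching Algorithms

### 5.1. Subroutines

The first subroutine, $Peel$, schedules a constant number of tasks. Some have a prescribed number of processors, and the others are *free*. Call a schedule *peelable* if every nonempty set of free tasks contains a task that overlaps either all other tasks of the set or none of them. Every schedule with at most three free tasks is peelable.

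**Lemma 7.** *For a constant number of tasks, $Peel$ runs in time $\mathcal O(\log m)$. It returns a schedule of all these tasks whenever a peelable one with the prescribed numbers of processors exists.*

*Proof.* Consider a partial order on the tasks and numbers $p_j$ of processors such that

- (C1) along every chain, the times $t_{j,p_j}$ sum to at most $\tau$;
- (C2) over every antichain, the numbers $p_j$ sum to at most $m$.

Start each task when its last predecessor finishes, or at time 0 if it has none. By (C1), all tasks meet the deadline. The tasks running at any instant form an antichain. So by (C2), each task finds enough idle processors when it starts.

Conversely, a schedule defines such an order: one task precedes another if it ends no later than the other starts. In this order, two tasks are incomparable exactly when they overlap.

$Peel$ tries every partial order. For each, it fixes the free tasks one at a time by the following rules.

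1. Suppose that a free task $T_j$ is comparable with all other free tasks. Then the antichains containing $T_j$ contain no other free task. Fix $p_j$ at the largest value up to $k_j$ that these antichains allow in (C2).
2. Suppose that a free task $T_j$ is comparable with no other free task. Then the chains containing $T_j$ contain no other free task. Fix $p_j$ at the least value that these chains allow in (C1), using binary search.

The order is abandoned if no rule applies, if no value is allowed, or if (C1) or (C2) fails at the end.

If a solution of (C1) and (C2) exists before a rule is applied, one exists afterwards. Rule 1 can only raise $p_j$ in that solution, which preserves (C1). Rule 2 can only lower it, which preserves (C2). For the order of a peelable schedule, some rule always applies, so $Peel$ succeeds. $\square$

The second subroutine packs tasks by workload. A *box* $P\times d$ consists of $P$ processors that are idle during a common interval of length $d$. Its *area* is $Pd$. Its *capacity* is $Pd$ if $P\le\delta$, and $\frac{\delta}{\delta+2}Pd$ otherwise. The *load* of $T_j$ in this box is $w(j,d)$.

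**Lemma 8.** *Tasks whose total load is at most the capacity of a box can be scheduled in that box, in time $\mathcal O(n\log(nm))$.*

*Proof.* See Appendix A. $\square$

An *assignment* distributes some tasks among given boxes without exceeding any capacity. A *fractional split* of $\mathcal J$ divides every task of $\mathcal J$ completely among the boxes. A fraction $x$ of a task contributes $x$ times its load.

**Lemma 9.** *Consider $\mu\le3$ boxes.*

*(i) Suppose that $\mathcal J$ has a fractional split that loads each box to at most $\beta\ge1$ times its capacity. Then some assignment of tasks of $\mathcal J$ has value at least $v(\mathcal J)/\beta-z$, where $z$ is the largest value of a set of at most $\mu$ tasks of $\mathcal J$.*

*(ii) For every fixed integer $\lambda\ge1$, an assignment with at least $1-1/\lambda$ times the best value can be found efficiently.*

*Proof.* See Appendix B. $\square$

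### 5.2. Unit Values

The algorithm returns the largest of the following schedules.

1. For every set of at most $q+2$ tasks, run $Peel$ twice: once with all tasks free, and once with $k_j$ processors prescribed for every $T_j$.
2. Sort the tasks by non-decreasing $w(j,\tau)$. Schedule the longest prefix in which these numbers sum to at most $\frac{2q+4}{2q+5}m\tau$.

**Proposition 10.** *Fix $q\ge1$. Suppose that all values are 1, that $m\ge qk$, and that $\delta\ge4q+8$ or $m\ge(2q+5)n$. Then the algorithm is a $\frac{q+2}{q+3}$-approximation with complexity $\mathcal O(n^{q+2}\log m)$.*

*Proof.* We first check that the prefix in Step 2 can be scheduled. If $\delta\ge4q+8$, then $\frac\delta{\delta+2}\ge\frac{2q+4}{2q+5}$ and Lemma 8 applies. If $m\ge(2q+5)n$, run the tasks side by side on $\gamma(j,\tau)$ processors each. By Property 3.1, they use at most $\frac{2q+4}{2q+5}m+n\le m$ processors.

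Let an optimal schedule finish $N$ tasks. If $N\le q+2$, Step 1 finds an optimal schedule, as the following two cases show.

- Suppose that at most $q$ tasks run at any instant. Keep the starting times and give each task $k_j$ processors. The intervals do not grow, so at most $qk\le m$ processors are needed at any instant. The second run of $Peel$ succeeds.
- Otherwise, there is a task $X$ such that all the other tasks overlap pairwise. Take any set of tasks containing $X$. Either $X$ overlaps no other task of the set, or a task that overlaps $X$ overlaps all others in the set. So the schedule is peelable, and the first run succeeds.

If $N\ge q+3$, let $\ell=\lfloor N/(q+3)\rfloor\ge1$. Then $N\le(q+3)\ell+q+2\le(2q+5)\ell$. The $N$ smallest numbers $w(j,\tau)$ sum to at most $m\tau$. Hence the $N-\ell$ smallest sum to at most
$$
\Bigl(1-\frac\ell N\Bigr)m\tau\le\frac{2q+4}{2q+5}\,m\tau .
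$$
Step 2 therefore finishes at least $N-\ell\ge\frac{q+2}{q+3}N$ tasks. Step 1 dominates the running time. $\square$

For large $R$, the instances of Section 4 satisfy all the hypotheses of Proposition 10, including both alternatives. Its ratio is therefore the best possible under either one.

### 5.3. Arbitrary Values

Fix an integer $\lambda\ge4$ and assume $\delta\ge\lambda^2$, so that also $m\ge\lambda^2$. Scale time so that $\tau=1$, and write $\gamma_j=\gamma(j,1)$. The candidate numbers of processors for $T_j$ are
$$
\mathcal P_j=\{p\in[\gamma_j,k_j]:\ p\le\gamma_j+\lambda\ \text{ or }\ p\ge m-4\lambda^2\}.
$$

A *layout* places zero, one or two tasks, called its *anchors*.

- The first anchor $T_a$ starts at time 0 on the first $p_a$ processors, where $p_a\in\mathcal P_a$.
- The second anchor $T_b$ ends at time 1 and has $p_b$ processors, where $p_b\in\mathcal P_b$ or $p_b=\gamma(b,1-t_{a,p_a})$. In a *disjoint* layout, it uses the last $p_b$ processors, and we require $p_a+p_b\le m$. In a *nested* layout, it uses the first $p_b$, and we require $t_{a,p_a}+t_{b,p_b}\le1$.

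Processors that execute the same set of anchors are idle during one common interval, so they form a box. Since the processor sets of the anchors are disjoint or nested, there are at most three boxes.

The algorithm performs two steps for every layout and returns the best schedule found.

1. Assign the other tasks to the boxes by Lemma 9(ii), and schedule them by Lemma 8.
2. For every set of at most three other tasks, run $Peel$ on these tasks and the anchors. Only the numbers of processors of the anchors are prescribed.

For the analysis, fix an optimal schedule, of throughput $V$. Let $\mathcal A$ be the set of its tasks with value above $V/4$, and let $\mathcal J$ be the set of its other tasks. Then $|\mathcal A|\le3$.

**Lemma 11.** *If $|\mathcal A|\le2$, some layout with anchor set $\mathcal A$ has one of the following properties.*

*(A) $\mathcal J$ is the disjoint union of sets $\mathcal N$ and $\mathcal F$. The set $\mathcal N$ fits within the capacity of one box, and $\mathcal F$ loads another box to at most $1+2/\lambda$ times its area. An empty set needs no box.*

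*(B) $|\mathcal A|=2$, and both anchors have as many processors as in the optimal schedule. Moreover, $\mathcal J$ has a fractional split that loads each box to at most $1+2/\lambda$ times its area.*

*Proof.* See Appendix C. $\square$

**Proposition 12.** *Fix an integer $\lambda\ge4$. For arbitrary values, any $k\le m$ and $\delta\ge\lambda^2$, the algorithm is an efficient $(\frac34-\frac4\lambda)$-approximation.*

*Proof.* There are $\mathcal O(n^2\lambda^4)$ layouts, so the algorithm is efficient by Lemmas 7–9. If $|\mathcal A|=3$, Step 2 schedules $\mathcal A$ for the layout without anchors and obtains more than $3V/4$.

Otherwise, take the layout of Lemma 11. A load of $1+2/\lambda$ times the area of a box is at most $\beta=(1+2/\lambda)(1+2/\delta)$ times its capacity, and
$$
1/\beta\ \ge\ 1-2/\lambda-2/\delta\ \ge\ 1-3/\lambda .
$$
The best assignment has value at most $V$, so Step 1 falls short of it by at most $V/\lambda$.

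Under (A), assign all of $\mathcal N$ to its box and apply Lemma 9(i) to $\mathcal F$ with $\mu=1$. Every task of $\mathcal F$ has value at most $V/4$. So Step 1 obtains at least
$$
v(\mathcal A)+v(\mathcal N)+\Bigl(1-\frac3\lambda\Bigr)v(\mathcal F)-\frac V4-\frac V\lambda\ \ge\ \Bigl(\frac34-\frac4\lambda\Bigr)V .
$$

Under (B), let $r=v(\mathcal J)<V/2$, and let $z$ be the largest value of a set of at most three tasks of $\mathcal J$. By Lemma 9(i), Step 1 obtains at least $v(\mathcal A)+(1-3/\lambda)r-z-V/\lambda$. By Lemma 7, Step 2 obtains at least $v(\mathcal A)+z$. The larger of the two is at least their average, which is
$$
V-\frac r2-\frac{3r}{2\lambda}-\frac V{2\lambda}\ \ge\ \Bigl(\frac34-\frac4\lambda\Bigr)V .\qquad\square
$$

## 6. Conclusions

In the oracle model, a throughput loss of order $k/m$ is unavoidable, however large $\delta$ is. On instances with $m\ge qk$, no efficient algorithm has a constant ratio above $\frac{q+2}{q+3}$. This ratio is attained for unit values when $\delta\ge4q+8$. For arbitrary values and $q=1$, it is attained in the limit of large $\delta$.

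For arbitrary values, we have not determined the best ratio when $q\ge2$ or when $\delta$ is small. The hard instances also use execution times that are not convex in $p$. They leave open whether the linear-speedup and communication time models admit an efficient approximation scheme.

## Appendix A. Proof of Lemma 8

Let the box be $P\times d$ and let $W$ be the total load. Start with each task in a group of its own. While the two groups of smallest load have a total load of at most $\delta d$, merge them.

Consider a resulting group of load $W'$.

- If it is a single task $T_j$, run it on $\gamma(j,d)$ processors. By Property 3.1, $\gamma(j,d)<W'/d+1$.
- Otherwise $W'\le\delta d$. Run its tasks one after another on $\lceil W'/d\rceil\le\delta$ processors. The speedup is linear there and $t_{j,1}\le w(j,d)$, so they finish within time $d$.

In both cases the group uses fewer than $W'/d+1$ processors. If there is only one group, it uses fewer than $P+1$, and we are done.

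If there are $g\ge2$ groups, any two have a total load above $\delta d$. Hence $W>g\delta d/2\ge\delta d$. This forces $P>\delta$, and so $W\le\frac\delta{\delta+2}Pd$. The number of processors used is less than
$$
\frac Wd+g<\Bigl(1+\frac2\delta\Bigr)\frac Wd\le P .
$$
Binary search for each $\gamma(j,d)$ and a heap for the merges give the time bound.

## Appendix B. Proof of Lemma 9

Let box $i$ have length $d_i$ and capacity $C_i$. Maximize $\sum_{i,j}v_jx_{ij}$ over nonnegative variables subject to
$$
\sum_j w(j,d_i)\,x_{ij}+\sigma_i=C_i\quad(1\le i\le\mu),\qquad
\sum_i x_{ij}+y_j=1\quad(T_j\in\mathcal J).
$$
Variables with an infinite coefficient are omitted.

A basic optimal solution has at most $|\mathcal J|+\mu$ positive variables. Each task has at least one positive variable among its $x_{ij}$ and $y_j$, so at most $\mu$ tasks have more than one. Deleting those tasks leaves an assignment and loses at most their total value.

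For (i), dividing the given fractional split by $\beta$ yields a feasible solution of value $v(\mathcal J)/\beta$. The bound follows.

For (ii), try every assignment of at most $3\lambda$ tasks. Extend each one with exactly $3\lambda$ tasks by the rounding above. In doing so, use the residual capacities, and only those remaining tasks whose values do not exceed the least chosen value.

A best assignment with at most $3\lambda$ tasks is found exactly. Otherwise, one trial consists of its $3\lambda$ most valuable tasks. In that trial the rounding deletes at most three tasks, each worth at most $1/(3\lambda)$ of the best value.

## Appendix C. Proof of Lemma 11

Let $p_j$ and $h_j$ be the number of processors and the execution time of $T_j$ in the optimal schedule. Call the tasks of $\mathcal A$ $T_1$ and $T_2$, as far as they exist, with $h_1\ge h_2$. Put
$$
c=m-\sum_{T_j\in\mathcal A}\gamma_j,\qquad c_j=m-p_j .
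$$

**Case 1: $c\ge\lambda$.** This includes the case $\mathcal A=\emptyset$. Give each anchor $\gamma_j$ processors, disjoint from those of the other. This leaves a box $c\times1$. By Property 3.1, the load of $\mathcal J$ in it is at most
$$
m-\sum_{T_j\in\mathcal A}(\gamma_j-1)\le c+2\le(1+2/\lambda)\,c .
$$
So (A) holds with $\mathcal N=\emptyset$.

**Case 2: $c<\lambda$ and $|\mathcal A|=1$.** Here $c_1\le c<\lambda$, so $p_1\in\mathcal P_1$. The layout with $p_1$ processors has the boxes $c_1\times1$ and $p_1\times(1-h_1)$.

Let $\mathcal N$ consist of the tasks of $\mathcal J$ that share no processor with $T_1$ in the optimal schedule. Their load in the first box is at most $c_1$. This is its capacity, because $c_1\le\delta$.

The tasks of $\mathcal F=\mathcal J\setminus\mathcal N$ do not overlap $T_1$. So each has length at most $1-h_1$, and their load in the second box is at most $m(1-h_1)$. Since $p_1>\lambda^2-\lambda\ge\lambda^2/2$, we have $m/p_1=1+c_1/p_1\le1+2/\lambda$. So (A) holds.

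**Case 3: $c<\lambda$, $|\mathcal A|=2$, and $T_1$ overlaps $T_2$.** Then $p_1+p_2\le m$. This gives $p_j-\gamma_j\le c<\lambda$, so $p_j\in\mathcal P_j$ for $j=1,2$. Take the disjoint layout with these numbers. After renaming processors, each processor executes the same anchors in the layout as in the optimal schedule.

Divide every $T_j\in\mathcal J$ into $p_j$ equal *shares*, one for each of its processors, and put each share in the box of its processor. Consider a processor in a box of length $d$. The lengths $h_j$ of the tasks of $\mathcal J$ on it sum to at most $d$. In particular, each $h_j\le d$, so each share has load $w(j,d)/p_j\le h_j$. The processor therefore contributes at most $d$ to the load of its box, and (B) holds.

**Case 4: $c<\lambda$, $|\mathcal A|=2$, and $T_1$ does not overlap $T_2$.** Let $\eta=1-h_1-h_2\ge0$. By Property 3.1,
$$
p_1h_1+p_2h_2>\gamma_1+\gamma_2-2=m-c-2\ge m-\lambda-1 .
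$$
Equivalently,
$$
m\eta+c_1h_1+c_2h_2<\lambda+1. \tag{3}
$$
Since $m\ge\lambda^2$ and $\lambda\ge4$, it follows that $\eta<\min\{2/\lambda,1/3\}$, and hence $h_1>1/3$. Using (3) again gives $c_1<3(\lambda+1)$, so
$$
c_1+1\le4\lambda\le\delta. \tag{4}
$$
In particular, $p_1\in\mathcal P_1$.

*Case 4.a: $c_2>4\lambda^2$.* Let $p'=\gamma(2,1-h_1)$. As $h_2\le1-h_1$, we have $p'\le p_2$. Take the nested layout with $p_1$ and $p'$ processors. Two of its boxes are $c_1\times1$ and $P\times(1-h_1)$, where
$$
P=p_1-p'\ge c_2-c_1\ge4\lambda^2-4\lambda\ge2\lambda^2 .
$$
Define $\mathcal N$ and $\mathcal F$ as in Case 2. By (4), $\mathcal N$ again fits within the capacity of the first box.

Neither $T_2$ nor any task of $\mathcal F$ overlaps $T_1$, so their total workload is at most $m(1-h_1)$. By Property 3.1, $T_2$ accounts for more than $(p'-1)(1-h_1)$ of it. Using (4), the load of $\mathcal F$ in the second box is at most
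$$
(m-p'+1)(1-h_1)=(P+c_1+1)(1-h_1)\le(1+2/\lambda)\,P\,(1-h_1).
$$
So (A) holds.

*Case 4.b: $c_2\le4\lambda^2$.* Now $p_2\in\mathcal P_2$. Take the nested layout with $p_1$ and $p_2$ processors, and divide the tasks of $\mathcal J$ into shares as in Case 3. The processor sets of $T_1$ and $T_2$ need not be nested in the optimal schedule, so we first rearrange them.

Suppose that one processor carries $T_1$ but not $T_2$, and a second carries $T_2$ but not $T_1$. Move $T_2$ from the second to the first, and move all shares from the first to the second. The first processor now carries no share. The second carries no anchor, and the lengths $h_j$ of its shares sum to at most
$$
(1-h_1)+(1-h_2)=1+\eta\le1+2/\lambda .
$$
Repeat this until no such pair remains. No processor takes part twice.

The two processor sets are now nested and still have sizes $p_1$ and $p_2$, so they agree with the layout up to renaming. Put each share in the box of its processor. As in Case 3, each share has load at most $h_j$. Every processor in a box of length $d$ thus contributes at most $(1+2/\lambda)d$, and (B) holds.
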